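# A SHORT PROOF OF THE NO-GRADIENT THEOREM FOR HYPERBOLIC CLOSED LOOPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic actor is trained along the action-gradient of its critic, yet the true action value may have no such gradient. The main theorem of [1] makes this precise for a twice continuously differentiable closed loop with a transitive hyperbolic attractor. Suppose that one dominant direction is stretched faster than the discount decays, that the action excites this direction, and that the value is not Lipschitz along it. Then at almost every state of the basin the action value has Hölder exponent exactly $\log(1/\gamma)/\lambda_1<1$, where $\gamma$ is the discount and $\lambda_1$ the mean logarithmic rate of that stretch. We give a shorter proof of this theorem, with no added hypothesis. It rests on one elementary bound for a perturbed product of matrices. A short arc on which the value changes steeply is pulled back until it is almost a straight segment. The curve of states produced by varying the action is matched to that segment, and both are pushed forward again. The argument needs no cone fields, no adapted charts and no Hölder continuity of the invariant directions.

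## 1 INTRODUCTION

The deterministic policy gradient [2] is written in terms of the derivative of the action value in the action. The paper *Deterministic actor–critic without an action-gradient* [1] shows that smooth dynamics and smooth rewards do not guarantee this derivative. Its Theorem 3 finds the exact Hölder exponent of the action value at almost every state in the basin of a hyperbolic attractor, under hypotheses recalled in Section 3.1, and the exponent is below one. That theorem is the subject of this note.

The mechanism is the following. Suppose the value differs at the two ends of a short arc of the attractor by a large multiple of its length. Suppose also that the actor's own action leads, after $T$ steps, close to one end, and a slightly displaced action leads close to the other. The two returns then differ by an amount of order $\gamma^T$. The displacement is smaller than the arc by the whole stretch of those $T$ steps, so the difference quotient is large when the stretch beats the discount. This plan is that of [1], and we keep it. The difficulty is to reach the second end: the action supplies one parameter, while the loop may expand in several directions.

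The question has a history outside reinforcement learning. The value is a dynamical version of the Weierstrass function, whose exponent was found by Hardy [3]. Sums of this kind are either regular or rough over linear maps of the torus [4], over expanding maps of the interval [5], and over hyperbolic maps of surfaces [6, 7]. A related alternative holds for invariant sections over partially hyperbolic maps with a minimal unstable foliation [8]. Todorov [9] determines an almost-everywhere exponent over expanding circle maps, and under extra quantitative conditions does so from bounded distortion and dense orbits, two tools we also use. When there is only one expanding direction, the difficulty above does not arise. For value functions, Hölder bounds and rough examples appear in [10, 11]. We know of no proof of the theorem in its stated generality other than that of [1].

We reach the second end by making the comparison a fixed number of steps earlier. There the arc and the curve of reachable states are both nearly straight and nearly parallel, so the right displacement is given by an orthogonal projection. Section 2 fixes the notation. Section 3 states the theorem and compares the two proofs. Appendix A contains the complete argument.

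## 2 Setting

States lie in $\mathbb R^d$ and actions in $\mathbb R^{d_A}$. The dynamics are $s'=F(s,a)$, the reward is $r(s,a)$, the actor is $\mu$ and the discount is $\gamma\in(0,1)$. As in [1, Appendix A], all maps are defined on the whole space.

**Assumption 1.** *The reward is bounded, and $F$, $r$, $\mu$ are of class $C^1$ with bounded first derivatives.*

The closed loop is $f(s)=F(s,\mu(s))$ and its reward is $\bar r(s)=r(s,\mu(s))$. The value and the action value are

$$V=\sum_{t\ge0}\gamma^t\,\bar r\circ f^t,\qquad Q(s,a)=r(s,a)+\gamma V(F(s,a)). \tag{1}$$

The series converges uniformly, so $V$ is continuous. For a state $s$ and a unit direction $e$ of the action, put

$$\Delta(h)=Q(s,\mu(s)+he)-Q(s,\mu(s)),\qquad R_\beta(h)=\frac{|\Delta(h)|}{|h|^\beta}. \tag{2}$$

The displaced action leads to the state $c(h)=F(s,\mu(s)+he)$. We write $c_n=f^n\circ c$ and, following [1], call these the actuated curves. Norms are Euclidean, and "almost every" always refers to volume.

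## 3 Why the gradient is absent

### 3.1 The attractor and its fastest direction

**Assumption 2.**

*(H1) There is a bounded open set $U$ with $\overline{f(U)}\subset U$ on which $f$ is $C^2$ and injective, with invertible Jacobian. The attractor $\Omega=\bigcap_{t\ge0}f^t(U)$ is transitive and hyperbolic: it has an invariant splitting $E^s\oplus E^u$, with constants $C_h\ge1$ and $\varrho<1$, such that*

$$\|Df^n|_{E^s}\|\le C_h\varrho^n,\qquad \|Df^{-n}|_{E^u}\|\le C_h\varrho^n\qquad(n\ge0). \tag{3}$$

*The Jacobian of $f$ is invertible almost everywhere on the basin $\mathcal B=\bigcup_{t\ge0}f^{-t}(U)$.*

*(D) There is an invariant splitting $E^u=E^{u,2}\oplus E^{uu}$, with $E^{uu}$ a line and $E^{u,2}$ possibly zero, and there are $C_D\ge1$ and $\vartheta<1$ such that, for $q\in\Omega$ and $n\ge0$,*

$$\|Df^n(q)|_{E^{u,2}}\|\le C_D\vartheta^nL_n(q),\qquad L_n(q):=\|Df^n(q)|_{E^{uu}}\|. \tag{4}$$

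*(E) $L_1\ge\Lambda_{\min}>1$ on $\Omega$.*

*(ND) The value is not Lipschitz along the strong leaves, the curves in $\Omega$ tangent to $E^{uu}$. That is, for all $H,\ell_0>0$ some arc of a strong leaf has length $\ell\in(0,\ell_0]$ and ends $q,q'$ with $|V(q')-V(q)|>H\ell$.*

*(A) There is a unit direction $e$ such that for almost every $s\in\mathcal B$, with $z\in\Omega$ a point whose stable leaf contains $f(s)$,*

$$\liminf_{n\to\infty}\ \|c_n'(0)\|/L_n(z)>0. \tag{5}$$

These are the conditions of [1, Appendix B.4], under the same names. That paper also lists an absolute continuity condition (H2$_{\mathcal B}$), which we do not invoke. Let $\nu$ be the SRB measure of $\Omega$, the limiting distribution of almost every trajectory in $U$, and set

$$\lambda_1=\int\log L_1\,d\nu,\qquad \alpha_1=\frac{\log(1/\gamma)}{\lambda_1}. \tag{6}$$

If $\gamma\Lambda_{\min}>1$, then $\lambda_1\ge\log\Lambda_{\min}>\log(1/\gamma)$, so $0<\alpha_1<1$.

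### 3.2 The exponent at almost every state

Write $x_t=c_t(0)$ for the undisplaced trajectory. Cutting the series of Eq. 1 at step $T$ gives

$$V(c(h))-V(x_0)=\sum_{t<T}\gamma^t\big[\bar r(c_t(h))-\bar r(x_t)\big]+\gamma^T\big[V(c_T(h))-V(x_T)\big]. \tag{7}$$

For $|h|$ of order $1/L_T(z)$, both parts are at most of order $\gamma^T$. We show that at arbitrarily late times $T$ the pair $x_T,c_T(h)$ can be placed near the ends of any prescribed short arc of a strong leaf, with $L_T(z)|h|$ at most a multiple of its length $\ell$. The sum in Eq. 7 is then at most a multiple of $\ell\gamma^T$, and (ND) supplies an arc for which the last term is larger. Since $L_T(z)$ grows at the exponential rate $\lambda_1$, the exponent is $\alpha_1$.

**Theorem 1** (No gradient at almost every state; [1, Theorem 3])**.** *Suppose that Assumptions 1 and 2 hold, that $\gamma\Lambda_{\min}>1$, and that $e$ is the direction of (A). Then for almost every $s\in\mathcal B$,*

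$$\lim_{h\to0}R_\beta(h)=0\quad\text{for all }\beta<\alpha_1,\qquad \limsup_{h\to0}R_\beta(h)=+\infty\quad\text{for all }\beta>\alpha_1.$$

*In particular $Q(s,\cdot)$ is not differentiable at $\mu(s)$ (proof in Appendix A).*

### 3.3 What the proof needs

The proof in [1, Appendix B.5] passes to an iterate of the loop and to the mixing pieces of the attractor. It extends the Hölder continuous splitting to a neighbourhood and builds a cone field there. Five lemmas then characterise strong leaves by their backward rate, identify limits of curves in the cones, control the actuated curve in adapted charts, produce a rough set of positive measure, and carry the result to the basin along the stable holonomy.

Three observations remove these steps.

First, expanding a perturbed product of Jacobians compares any two trajectories with the linearised loop along the attractor (Lemma 1). The bound needs no smallness, so it covers the approach to the attractor as well. It gives the case $\beta<\alpha_1$ in one line.

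Second, Eq. 7 sees only the two ends of the arc, so there is no need to identify a limit of the actuated curves. One point has to be reached, and Lemma 1 suffices to reach it (Lemma 2).

Third, a typical trajectory comes close to every point of the attractor. The arc can therefore be chosen after the state, and no constant has to be uniform over the basin.

From the general theory we quote the continuity of the splitting, the existence of strong and stable leaves, and the theorem that defines $\nu$. All are quoted in [1] too, and none of them concerns the value.

## 4 Conclusion

Under the hypotheses of [1], the exponent of the action value follows from one bound on matrix products and from the equidistribution of typical trajectories. The bound is used to straighten the actuated curve, to measure a pulled-back arc, and to carry the match between them forward. Equidistribution brings the trajectory to the arc and fixes the rate $\lambda_1$.

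## References

[1] Anonymous. Deterministic actor–critic without an action-gradient. Under review at the International Conference on Learning Representations, 2027.

[2] D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, and M. Riedmiller. Deterministic policy gradient algorithms. In *International Conference on Machine Learning*, 2014.

[3] G. H. Hardy. Weierstrass's non-differentiable function. *Transactions of the American Mathematical Society*, 17:301–325, 1916.

[4] J. L. Kaplan, J. Mallet-Paret, and J. A. Yorke. The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory and Dynamical Systems*, 4:261–281, 1984.

[5] T. Bedford. The box dimension of self-affine graphs and repellers. *Nonlinearity*, 2:53–71, 1989.

[6] D. Hadjiloucas, M. Nicol, and C. Walkden. Regularity of invariant graphs over hyperbolic systems. *Ergodic Theory and Dynamical Systems*, 22:469–482, 2002.

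[7] L. J. Díaz, K. Gelfert, M. Gröger, and T. Jäger. Hyperbolic graphs: critical regularity and box dimension. *Transactions of the American Mathematical Society*, 371:8535–8585, 2019.

[8] D. Xu and J. Zhang. Invariant distributions of partially hyperbolic systems: fractal graphs, excessive regularity, and rigidity. *arXiv:2411.19665*, 2024.

[9] D. Todorov. Hölder properties of Weierstrass-like solutions of θ-twisted cohomological equations. *arXiv:1507.08938*, 2015.

[10] T. Wang, S. Herbert, and S. Gao. Fractal landscapes in policy optimization. In *Advances in Neural Information Processing Systems*, 2023.

[11] H. Harder and S. Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. In *IEEE Conference on Decision and Control*, 2024.

[12] C. Bonatti, L. J. Díaz, and M. Viana. *Dynamics Beyond Uniform Hyperbolicity*. Springer, 2005.

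[13] M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583. Springer, 1977.

[14] R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Lecture Notes in Mathematics 470. Springer, 1975.

[15] D. Ruelle. A measure associated with Axiom-A attractors. *American Journal of Mathematics*, 98:619–654, 1976.

[16] J. Palis. On Morse–Smale dynamical systems. *Topology*, 8:385–404, 1969.

## A Proofs of Section 3

The hypotheses of Theorem 1 are in force throughout. For points $x,y,z$ we abbreviate $f^t(x),f^t(y),f^t(z)$ to $x_t,y_t,z_t$.

### A.1 Hyperbolic attractors and typical states

The following classical results involve $f$ only through its restriction to $U$, a $C^2$ diffeomorphism onto its image.

**Theorem 2** (Standard facts)**.** *Under (H1) and (D):*

*(i) The splitting $E^s\oplus E^{u,2}\oplus E^{uu}$ is continuous on $\Omega$ [12, Appendix B]. Each point of $\Omega$ lies on a strong leaf, a $C^1$ curve contained in $\Omega$ and everywhere tangent to $E^{uu}$ [13].*

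*(ii) Each $x\in\mathcal B$ lies on the stable leaf of some $z\in\Omega$, and for any such $z$ the distance $\|x_t-z_t\|$ decays exponentially [14, Chapter 3].*

*(iii) There is an invariant probability measure $\nu$ with support $\Omega$ such that almost every $x\in U$ is generic: $\frac1n\sum_{t<n}\varphi(x_t)\to\int\varphi\,d\nu$ for every continuous $\varphi$ [15], [14, Chapter 4].*

**Three constants.** Let $\Pi(q)$ be the projection onto $E^{uu}(q)$ along the other two subspaces. The projections of a continuous splitting are bounded on the compact set $\Omega$, and $L_n\ge1$. So Eqs. 3 and 4 give $K\ge1$ and $\theta<1$ with

$$\|Df^n(q)\|\le KL_n(q),\qquad \|Df^n(q)(I-\Pi(q))\|\le K\theta^nL_n(q)\qquad(q\in\Omega,\ n\ge0). \tag{8}$$

There is also $M$ with

$$\|Df(y)-Df(q)\|\le M\|y-q\|\qquad(q\in\Omega,\ y\in\mathbb R^d). \tag{9}$$

For $\|y-q\|$ below a fixed radius this holds because $f$ is $C^2$ near $\Omega$, and above that radius because $Df$ is bounded. Finally, $L_{t+j}(q)=L_t(q)L_j(f^tq)$ since $E^{uu}$ is an invariant line. With $\Theta=\sum_{j\ge1}(\gamma\Lambda_{\min})^{-j}$, condition (E) therefore gives

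$$\sum_{t<n}L_t(q)\le\Theta L_n(q),\qquad \sum_{t<n}\gamma^tL_t(q)\le\Theta\gamma^nL_n(q). \tag{10}$$

**Typical states.** Call $s\in\mathcal B$ *typical* if there are $z\in\Omega$ and $\kappa>0$ such that every point of $\Omega$ is a subsequential limit of $(z_n)$ and, with $x=f(s)$,

$$\sum_{t\ge0}\|x_t-z_t\|<\infty,\qquad \|c_n'(0)\|\ge2\kappa L_n(z)\ \text{ for large }n,\qquad \tfrac1n\log L_n(z)\to\lambda_1. \tag{11}$$

Almost every state of $\mathcal B$ is typical. Indeed, by (H1), $\mathcal B$ is covered up to a null set by countably many open sets on which $f$ is a $C^1$ diffeomorphism. Hence preimages of null sets under $f|_{\mathcal B}$ and its iterates are null. A point is generic if and only if its image is, so by Theorem 2(iii) the point $x=f(s)$ is generic for almost every $s\in\mathcal B$.

Theorem 2(ii) and (A) give, for almost every $s$, a point $z$ with the first two properties of Eq. 11. It is generic because $\|x_t-z_t\|\to0$. Taking for $\varphi$ a continuous extension of $\log L_1$ gives the third property. Taking bump functions shows that $(z_n)$ visits every neighbourhood of every point of $\operatorname{supp}\nu=\Omega$ infinitely often.

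### A.2 Reaching the two ends of an arc

The first lemma is a discrete Gronwall inequality, the matrix form of the usual bounded distortion estimate. Put

$$\omega(S)=K(e^{KMS}-1),\qquad C(\sigma)=K+\omega(\sigma+\Theta).$$

**Lemma 1** (Two trajectories follow the linearised loop)**.** *Let $z\in\Omega$, $x,y\in\mathbb R^d$ and $n\ge0$.*

*(a) If $\sum_{t<n}\big(\|x_t-z_t\|+\|y_t-x_t\|\big)\le S$, then*

$$\|y_n-x_n-Df^n(z)(y-x)\|\le\omega(S)\,L_n(z)\,\|y-x\|. \tag{12}$$

*(b) If $\sum_{t<n}\|x_t-z_t\|\le\sigma$, then*

$$\min\{1,\|y_n-x_n\|\}\le C(\sigma)\,L_n(z)\,\|y-x\|. \tag{13}$$

*Proof.* (a) Averaging $Df$ over the segment from $x_t$ to $y_t$ and using Eq. 9,

$$y_{t+1}-x_{t+1}=(Df(z_t)+X_t)(y_t-x_t),\qquad \|X_t\|\le M\big(\|x_t-z_t\|+\|y_t-x_t\|\big).$$

Expand the product of these $n$ matrices. The term with no factor $X_t$ is $Df^n(z)$. In a term with $j$ such factors, the Jacobians form $j+1$ runs, possibly empty, along the trajectory of $z$. Bound each run by Eq. 8. The omitted stretches $L_1(z_t)$ are at least one, so the term has norm at most $K^{j+1}L_n(z)$ times the product of its $j$ norms $\|X_t\|$. The terms with $j\ge1$ thus contribute at most

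$$KL_n(z)\Big(\prod_{t<n}(1+K\|X_t\|)-1\Big)\le\omega(S)L_n(z).$$

(b) We may assume $C(\sigma)L_n(z)\|y-x\|\le1$. We prove $\|y_j-x_j\|\le C(\sigma)L_j(z)\|y-x\|$ for $0\le j\le n$ by induction. If it holds at all earlier times, Eq. 10 gives $\sum_{t<j}\|y_t-x_t\|\le\Theta$. Part (a) with $S=\sigma+\Theta$, together with Eq. 8, then gives it at time $j$. □

From now on fix a typical state $s$, with its $x$, $z$ and $\kappa$, and write $L_n=L_n(z)$. The curve $c$ is Lipschitz and $c(0)=x$. So Lemma 1(b) gives a constant $C_*>0$, depending on $s$, with

$$\min\{1,\|c_n(h)-x_n\|\}\le C_*L_n|h|\qquad(n\ge0,\ h\in\mathbb R). \tag{14}$$

The second lemma is a relative of the inclination lemma [16], and takes the place of Lemmas 3–5 of [1]. Pulling back to a scale where the map is almost linear and then pushing forward is the classical device of Poincaré and Koenigs. Fix $\ell_0\in(0,1]$ with $\omega(\Theta\ell_0)\le\frac14$.

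**Lemma 2** (The actuated curve reaches both ends)**.** *Let $q,q'$ be the ends of an arc of a strong leaf of length $\ell\in(0,\ell_0]$. For every $\epsilon\in(0,1)$ there are arbitrarily large $T$, each with a displacement $h$, such that*

$$\|x_T-q\|<\epsilon,\qquad \|c_T(h)-q'\|<\epsilon,\qquad L_T|h|\le3\ell/\kappa. \tag{15}$$

*Proof.* Choose $\eta\in(0,\kappa]$ with $C(\Theta)(1+2/\kappa)\eta<\epsilon$.

**The actuated curve is almost straight.** We find $\delta>0$ and vectors $a_n\in E^{uu}(z_n)$ such that, for all large $n$,

$$\|a_n\|\ge\kappa L_n,\qquad \|c_n(h)-x_n-ha_n\|\le\eta L_n|h|\quad\text{whenever }L_n|h|\le\delta. \tag{16}$$

Fix $N$ large and $\delta<1/C_*$ small, so that $S=\sum_{t\ge N}\|x_t-z_t\|+C_*\Theta\delta$ satisfies $C_*\omega(S)\le\eta/2$. For $n\ge N$ put

$$P_n=Df^{n-N}(z_N),\qquad v=c_N'(0),\qquad a_n=P_n\Pi(z_N)v.$$

Let $L_n|h|\le\delta$. Since $C_*\delta<1$, Eq. 14 gives $\|c_t(h)-x_t\|\le C_*L_t|h|$ for all $t\le n$. By Eq. 10, Lemma 1(a) applies from time $N$ to time $n$ with this $S$, and yields

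$$\|c_n(h)-x_n-P_n(c_N(h)-x_N)\|\le\omega(S)\frac{L_n}{L_N}\,C_*L_N|h|\le\tfrac\eta2L_n|h|.$$

Moreover,

$$P_n(c_N(h)-x_N)-ha_n=P_n\big(c_N(h)-x_N-hv\big)+hP_n(I-\Pi(z_N))v.$$

By Eq. 8 both terms on the right are $o(L_n|h|)$ as $n\to\infty$, uniformly over $|h|\le\delta/L_n$. For the first this holds because $c_N$ is differentiable at $0$ and $\delta/L_n\to0$, and for the second because $\theta^{n-N}\to0$. This proves the second bound of Eq. 16. Dividing it by $|h|$ and letting $h\to0$ gives $\|c_n'(0)-a_n\|\le\eta L_n\le\kappa L_n$, so the first bound follows from Eq. 11.

**The pulled-back arc is almost straight.** The image of the arc under $(f|_\Omega)^{-m}$ is tangent to $E^{uu}$ and has length at most $\ell\Lambda_{\min}^{-m}$. Its ends $p=f^{-m}q$ and $p'=f^{-m}q'$ therefore satisfy

$$\sum_{t<m}\|f^tp'-f^tp\|\le\Theta\ell. \tag{17}$$

Let $J=L_m(p)$. Let $u\in E^{uu}(p)$ be the length of the pulled-back arc times its unit tangent at $p$, oriented from $p$ to $p'$. The line field $E^{uu}$ is uniformly continuous, so the oscillation of the unit tangent along this arc tends to zero as $m\to\infty$. Hence $p'-p=u+o(\|u\|)$.

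Apply Lemma 1(a) over $m$ steps with $(p,p,p')$ in place of $(z,x,y)$. Using $\|Df^m(p)u\|=J\|u\|$, Eq. 8 and $\omega(\Theta\ell)\le\frac14$, we get

$$\ell\ge\|q'-q\|\ge\|Df^m(p)(p'-p)\|-\tfrac14J\|p'-p\|\ge\big(\tfrac34-o(1)\big)J\|u\|.$$

We can therefore fix $m$ so large that

$$J\|u\|\le2\ell,\qquad J\|p'-p-u\|\le\eta,\qquad \|u\|\le\kappa\delta. \tag{18}$$

**Matching the two and pushing forward.** Let $n\to\infty$ along a subsequence on which $z_n\to p$, so that also $x_n\to p$. Define $h_n$ by requiring $h_na_n$ to be the orthogonal projection of $u$ onto the line $E^{uu}(z_n)$. Then $h_na_n\to u$ by continuity of $E^{uu}$, and $L_n|h_n|\le\|u\|/\kappa\le\delta$. Write

$$c_n(h_n)-p'=\big(c_n(h_n)-x_n-h_na_n\big)+\big(x_n+h_na_n-p-u\big)+\big(p+u-p'\big).$$

The middle term tends to zero. Bounding the other two by Eqs. 16 and 18, with $\ell\le1$,

$$\limsup_n\,J\|c_n(h_n)-p'\|\le\eta J\|u\|/\kappa+\eta\le(1+2/\kappa)\eta.$$

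Now apply Lemma 1(b) over $m$ steps with $(p,p',c_n(h_n))$ in place of $(z,x,y)$. Eq. 17 allows $\sigma=\Theta$, so for large $n$ in the subsequence

$$\min\{1,\|c_{n+m}(h_n)-q'\|\}\le C(\Theta)\,J\,\|c_n(h_n)-p'\|<\epsilon<1.$$

Finally, $x_{n+m}\to f^mp=q$ and $L_m(z_n)\to J$, so that

$$L_{n+m}|h_n|=L_m(z_n)\,L_n|h_n|\le(J+o(1))\|u\|/\kappa\le3\ell/\kappa$$

for large $n$. Eq. 15 holds with $T=n+m$ and $h=h_n$. □

### A.3 Proof of Theorem 1

It suffices to prove both conclusions at the typical state $s$ fixed above. Put $W(h)=V(c(h))-V(x)$. By Eq. 1 and Assumption 1,

$$\Delta(h)=\gamma W(h)+O(|h|). \tag{19}$$

Since $\bar r$ is bounded and Lipschitz, Eq. 14 gives a constant $G>0$, depending on $s$, with

$$|\bar r(c_t(h))-\bar r(x_t)|\le G\min\{1,L_t|h|\}\qquad(t\ge0,\ h\in\mathbb R). \tag{20}$$

**Exponents below $\alpha_1$.** Let $0<\beta<\alpha_1$. Then $\beta<1$, so $\min\{1,a\}\le a^\beta$ for $a\ge0$, and

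$$|W(h)|\le G|h|^\beta\sum_{t\ge0}\gamma^tL_t^\beta.$$

The series converges by the root test, since $(\gamma^tL_t^\beta)^{1/t}\to\gamma e^{\beta\lambda_1}<1$. Thus $\Delta(h)=O(|h|^\beta)$ as $h\to0$ for every $\beta\in(0,\alpha_1)$. Using this at an exponent between $\max\{\beta,0\}$ and $\alpha_1$ gives $R_\beta(h)\to0$ for every $\beta<\alpha_1$.

**Exponents above $\alpha_1$.** Put $H=3G\Theta/\kappa$. By (ND) there is an arc of a strong leaf, of length $\ell\le\ell_0$ and with ends $q,q'$, such that

$$b:=|V(q')-V(q)|-H\ell>0.$$

Lemma 2, applied with $\epsilon\to0$, gives times $T_k\to\infty$ and displacements $h_k$ with

$$x_{T_k}\to q,\qquad c_{T_k}(h_k)\to q',\qquad L_{T_k}|h_k|\le3\ell/\kappa.$$

Take $T=T_k$ and $h=h_k$ in Eq. 7. By Eqs. 20 and 10, the sum there has absolute value at most

$$G|h_k|\sum_{t<T_k}\gamma^tL_t\le G\Theta\gamma^{T_k}L_{T_k}|h_k|\le H\ell\,\gamma^{T_k}.$$

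The last bracket of Eq. 7 tends to $V(q')-V(q)$, because $V$ is continuous. Hence

$$\liminf_k\gamma^{-T_k}|W(h_k)|\ge b.$$

In particular $h_k\ne0$ for large $k$. Also $h_k=O(\Lambda_{\min}^{-T_k})=o(\gamma^{T_k})$, so $h_k\to0$, and Eq. 19 gives $|\Delta(h_k)|\ge\frac b2\gamma^{T_k+1}$ for large $k$. For every $\beta>\alpha_1$ we conclude that

$$R_\beta(h_k)\ge\frac{\gamma b}{2}\Big(\frac{\kappa}{3\ell}\Big)^{\beta}\gamma^{T_k}L_{T_k}^{\beta}\longrightarrow\infty,$$

since $(\gamma^TL_T^\beta)^{1/T}\to\gamma e^{\beta\lambda_1}>1$. The case $\beta=1$ shows that $Q(s,\cdot)$ has no finite derivative along $e$ at $\mu(s)$. □
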